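# Privacy Against Realistic Attackers Is Cheaper for Linear Queries and Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership inference privacy limits what an attacker knows about the training set, but lets it read the whole model and compute without bound. We show that limiting either resource can reduce the sample complexity from polynomial to polylogarithmic in the dimension. This happens for two standard tasks: releasing linear queries on arbitrary datasets, and distribution-free agnostic regression.

For an explicit family of kernel functions on $d$-bit records, every accurate algorithm with Gaussian membership inference privacy or differential privacy needs $d^{\Omega(1)}$ samples. Yet $O(\log^4 d)$ samples suffice, unconditionally, for a model that is differentially private against attackers making $2^{d^{\Omega(1)}}$ adaptive prediction queries. Assuming subexponentially secure indistinguishability obfuscation and one-way functions, the same number suffices to publish the entire model with privacy against all polynomial-time attackers. To our knowledge, this is the first such gain from computational privacy for a standard task with a single curator.

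## 1 Introduction

Differential privacy (DP) [1] protects against an attacker that knows all records but one, sees the entire output, and has unlimited time. A recurring hope is that a more realistic attacker would be cheaper to defend against. Leemann, Pawelczyk and Kasneci [2] pursue this hope with $\mu$-Gaussian membership inference privacy ($\mu$-GMIP), whose attacker knows only the data distribution. They also observe that attacks using only predictions fall well short of their optimal attack. They ask whether stronger attacks, or guarantees for weaker attackers, can close this gap.

Cryptographers have asked a parallel question about running time [3, 4]. Ghazi et al. [5] found a task that computational DP can solve and statistical DP cannot. That task is assembled from cryptographic objects, and they name a gain on a natural task as the eventual goal.

Both questions concern tasks rather than individual algorithms. A model that contains an encryption of its training set defeats realistic attackers but gains no accuracy by doing so. We want a task on which *every* accurate model leaks, while *some* accurate model is safe against realistic attackers. Our contributions are:

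1. **Separations for standard tasks.** Linear query release and agnostic regression provide such examples. Utility is absolute error, the data are unrestricted, and the tasks involve no cryptography.
2. **An unconditional guarantee for prediction interfaces.** One fixed function withstands exponentially many adaptive queries. It needs no state and adds no noise per query.
3. **A guarantee for published models.** Using obfuscation, the same function can be handed in full to polynomial-time attackers.
4. **An attack on every accurate algorithm.** The lower bound holds in the threat model of [2], with i.i.d. data and no poisoning.

## 2 Related Work

**Privacy notions.** We use the indistinguishability form of computational DP [3]. Groce, Katz and Yerukhimovich [6] rule out gains for low-dimensional outputs and for a class of black-box constructions. Bun, Chen and Vadhan [7] obtain a gain in running time, on a task that inefficient DP algorithms still solve.

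The closest work is [5]. Its task is to output a circuit accepting a set of small diameter around the input, together with a cryptographic certificate, for inputs in a preimage of a keyless hash function. It assumes differing-inputs obfuscation. We borrow its plan of proving privacy against query access and then obfuscating. Its query bound is for nonadaptive attackers, whereas ours must handle adaptive ones. Private prediction [8] also restricts the attacker to queries, but randomizes each answer.

**Privacy attacks.** Sablayrolles et al. [9] show that the loss is an optimal attack statistic under a modelling assumption on training. Haghifam, Smith and Ullman [10] limit the attacker's reference samples. Our attack is a fingerprinting argument [11, 12] with the prior of [13].

**Techniques.** Our nested delays are inspired by the recursively decorated trees of Hastings and of Gilyén, Hastings and Vazirani [14]. We reduce to the verifiable line of Bitansky, Paneth and Rosen [15], using a binary search in the style of the pebbling reductions in [16]. Filtering records by their neighbours resembles FriendlyCore [17]. Hiding which of many interchangeable records was used goes back to [7].

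## 3 Preliminaries

Throughout, $\lambda$ is a sufficiently large parameter and $\mathrm{negl}$ means $\lambda^{-\omega(1)}$. Datasets have polynomial size, and neighbouring datasets differ in one record. Standard distributions are sampled to within negligible error.

### 3.1 Membership Inference Attacks

A model is trained on $S\sim\mathcal D^n$. The attacker knows $\mathcal D$ and receives either a uniformly random record of $S$ or a fresh draw from $\mathcal D$. Its probabilities of answering "member" in these two cases are TPR and FPR. The guarantees $\mu$-GMIP and $(\varepsilon,\delta)$-DP imply, respectively,

$$\mathrm{TPR}\le\Phi\big(\Phi^{-1}(\mathrm{FPR})+\mu\big),\qquad \mathrm{TPR}\le e^{\varepsilon}\,\mathrm{FPR}+\delta.\tag{1}$$

### 3.2 Realistic Attackers

| Attacker | Knows the other records | Model access | Computation |
|---|---|---|---|
| DP | yes | full | unlimited |
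| GMIP | no | full | unlimited |
| API | yes | $2^{\lambda/2}\,\mathrm{poly}(\lambda)$ adaptive queries | unlimited |
| Efficient | yes | full | circuits of size $\mathrm{poly}(\lambda)$ |

**Definition 3.1 (Privacy against a class).** Fix one of the last two classes. Write $X\preceq_\varepsilon Y$ if every attacker $\mathcal A$ in the class satisfies

$$\Pr[\mathcal A(X)=1]\le e^\varepsilon\Pr[\mathcal A(Y)=1]+\mathrm{negl}.$$

Write $X\approx Y$ if this holds with $\varepsilon=0$. An algorithm $\mathcal M$ is *$\varepsilon$-private* against the class if $\mathcal M(S)\preceq_\varepsilon\mathcal M(S')$ for all neighbours $S,S'$.

Attackers are nonuniform, so the negligible term is uniform over the inputs. The relation survives polynomial-time post-processing. By a hybrid argument, parameters of bounded sum add over polynomially many independent components, provided these can be sampled efficiently when the attacker is efficient.

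Averaging over the data shows that attackers in the class obey the GMIP inequality in (1), up to a negligible term, for every $\mathcal D$. Here $\mu$ is given by $\Phi(-\mu/2)=1/(1+e^\varepsilon)$.

**Assumption 3.1.** There are a constant $\gamma\in(0,1)$, a one-way function, and a perfectly correct indistinguishability obfuscator $\mathcal O$ such that, at security parameter $k$, circuits of size $2^{k^\gamma}$ break either with advantage at most $2^{-k^\gamma}$.

Breaking $\mathcal O$ means distinguishing obfuscations of two equally large circuits that compute the same function. Jain, Lin and Sahai [18] derive such an obfuscator from the subexponential hardness of well-studied problems.

### 3.3 Query Release and Regression

Let $R=R(\lambda)\ge\lambda$ be a polynomial. The matrices $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ generate a free, Zariski-dense subgroup of $SL_2(\mathbb Z)$. Following Margulis [19], let $G$ be the 4-regular Cayley graph of its image modulo $3^{5R}$. We use three properties.

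- **Girth.** A word of length $m$ has entries of absolute value at most $3^m$. Hence the girth exceeds $4R$, and a ball of radius $R$ is a tree containing at most a $2\cdot3^{-R}$ fraction of the vertices.
- **Short paths.** Geodesics of length at most $R$ can be found in polynomial time. Lift $x^{-1}z$ to the integer matrix with smallest entries and apply it to $\sqrt{-1}$ as a Möbius map. The first letter is determined by which of the four regions $\pm\mathrm{Re}\,\zeta>1$, $|\zeta\pm\frac12|<\frac12$ contains the image. Remove that letter and repeat, at most $R$ times.
- **Expansion.** The Cayley graphs of the congruence quotients of a fixed finitely generated Zariski-dense subgroup of $SL_2(\mathbb Z)$ are expanders [20, Theorem 1]. So for a constant $w_0$, the $w_0$-step lazy walk $Q$ on $G$ has all nontrivial eigenvalues in $[0,0.01]$.

Records lie in $\mathcal X=G^\lambda$ and have $d=O(\lambda R)$ bits. Let $\rho(x,z)=\max_j\mathrm{dist}(x_j,z_j)$, and write $B(\cdot,\cdot)$ for closed balls. For $z\in\mathcal X$, define the logarithmic kernel

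$$q_z(x)=1-\log_R\rho(x,z),\quad\text{clipped to }[0,1].$$

It is computable in polynomial time. In both tasks the output is a function $F:\mathcal X\to[0,1]$.

- **Query release.** The input is any $S=(x_1,\dots,x_n)$. The error is $\max_z|F(z)-q_z(S)|$, where $q_z(S)=\frac1n\sum_iq_z(x_i)$.
- **Regression.** The input is an i.i.d. sample from any distribution on $\mathcal X\times[0,1]$. The error is $\mathbb E|F(x)-y|-\min_z\mathbb E|q_z(x)-y|$.

## 4 Separating Realistic from Optimal Attackers

**Theorem 4.1 (Few samples suffice against realistic attackers).** Fix constants $\alpha,\varepsilon\in(0,1]$. There are a polynomial $R$ and a bound $n_0=O(\log^4\lambda)$ such that, for both tasks and all $n\ge n_0$, error at most $\alpha$ is achieved with probability $1-\mathrm{negl}$ by:

(a) an algorithm that is $\varepsilon$-private against API attackers;

(b) under Assumption 3.1, a polynomial-time algorithm that outputs a circuit and is $\varepsilon$-private against efficient attackers.

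**Theorem 4.2 (Every accurate model leaks).** Let $n\le\sqrt\lambda$. Consider any algorithm for either task, efficient or not, whose expected error is always at most $2\cdot10^{-4}$. For query release it suffices that each fixed query has this expected error. Then for some data distribution there is a membership inference attack with

$$\mathrm{TPR}\ge\frac1{12\,n\ln(20n)},\qquad \mathrm{FPR}\le\exp\Big(-\frac{\lambda}{288\,n^2\ln^2(20n)}\Big).$$

The proofs are in Appendices C and D.

**Corollary 4.1 (Sample complexity gap).** Take $\alpha=10^{-4}$ and constants $\mu,\varepsilon>0$. Both tasks need $\Omega(\sqrt\lambda/\log^{3/2}\lambda)=d^{\Omega(1)}$ samples if $\mu$-GMIP is required for every data distribution. The same holds under $(\varepsilon,\delta)$-DP with $\delta\le1/(24n\ln(20n))$. Against the attackers of Theorem 4.1, $O(\log^4d)$ samples suffice.

Indeed, either inequality in (1), together with the TPR bound, forces $\ln(1/\mathrm{FPR})=O(\log 2n)$.

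**Remark 4.1 (Size of the gap).** The exponential mechanism solves both tasks under DP with $\mathrm{poly}(d)$ samples [4], so the lower bound cannot be superpolynomial in $d$. It also does not rely on a utility that is hard to check, since its proof only uses accuracy on random test points.

## 5 Implementing Privacy through Sketches

### 5.1 Privacy for One Record

We first build a function that recognizes points near a centre $c\in G$ without revealing exactly where $c$ is. Let $s\ge\lambda$ be the polynomial fixed in Appendix B. For API attackers alone, $s=\lambda$ suffices. Given an integer radius $w\ge1$, set

$$J=\lambda,\quad A=w\lambda^7,\quad W=\lambda A,\quad \ell=4W+1,\quad \Delta=s\ell,\quad r=(2J+1)\Delta.$$

Then $r\le\Gamma_0w$ with $\Gamma_0=15s\lambda^9$. We call $[-W,W]$ the *band*. For $y\in\{0,1\}^{2A-1}$, let $a(y)$ be the number of ones in $y$ minus $A$. Complementing all bits gives

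$$a(\bar y)=-a(y)-1.\tag{2}$$

**Algorithm 1 (Sketch $V_c$ of radius $w$).**

1. For each level $j\in[J]$ and directed edge $e$, draw an independent uniform label $Y_j(e)\in\{0,1\}^{2A-1}$.
2. Draw independent heights $h_j(0)$ from $\nu(h)\propto e^{-|h|/A}$ on the integers of the band.
3. On input $z$, reject if $m=\mathrm{dist}(c,z)>r$. Otherwise let $e_1,\dots,e_m$ be the geodesic from $c$ to $z$, and put $h_j(i)=h_j(i-1)+a(Y_j(e_i))$.
4. *Test $j$* passes if $h_j(i)$ is in the band for all $0\le i\le m-2j\Delta$. Accept if all tests pass.

In the efficient version, the labels come from a pseudorandom function and the circuit is obfuscated.

**Theorem 5.1 (Sketches hide their centre).** Let $2\Gamma_0w\le R$. Then $V_c$ accepts $B(c,w)$ and rejects everything outside $B(c,\Gamma_0w)$. If $\mathrm{dist}(c,c')\le w$, then $V_c\preceq_{1/\lambda}V_{c'}$ against API attackers. Under Assumption 3.1, the efficient version satisfies this against efficient attackers.

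We prove this in Appendices A and B. The idea is that the tests barely depend on the centre, so the leak comes from the cutoff at distance $r$. To see the cutoff, an attacker needs a long path that passes every test. But test $j$ reacts to a step only $2j\Delta$ steps later. Learning whether a step was good at level $j$ therefore requires a continuation that survives all lower levels, and the cost multiplies from level to level.

For $x\in\mathcal X$, let $\mathrm{Sk}_w(x)$ be the conjunction of independent sketches of its $\lambda$ coordinates. It accepts $B(x,w)$, rejects outside $B(x,\Gamma_0w)$, and satisfies

$$\mathrm{Sk}_w(x)\preceq_1\mathrm{Sk}_w(x')\qquad\text{whenever }\rho(x,x')\le w.\tag{3}$$

### 5.2 Subsampling and Composition

A sketch hides its record only among nearby points, so we sketch only records with many close neighbours. Set

$$\beta=\tfrac\alpha4,\quad M=\lceil\tfrac4\alpha\rceil,\quad \Gamma=8\Gamma_0,\quad R=\Gamma^M,$$

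$$N=\Big\lceil\frac{4\ln^2\lambda}{\beta}\Big\rceil,\quad \varepsilon_0=\frac{\varepsilon}{4MN},\quad k=\Big\lceil\frac{\ln^2\lambda}{\varepsilon_0}\Big\rceil.$$

Let $\varphi(\theta)=0$ for $\theta\le k$, and $\varphi(\theta)=\frac12\min\{1,e^{\varepsilon_0(\theta-2k)}\}$ otherwise.

**Algorithm 2 (One draw at scale $w$).**

1. Join two record indices if the records are within distance $2w$. Let $\theta_i$ be the core number of $i$, that is, the largest minimum degree of a subgraph containing $i$.
2. Pick $i$ uniformly. With probability $\varphi(\theta_i)$ output $\mathrm{Sk}_{4w}(x_i)$. Otherwise output the zero function.

We make $N$ independent draws at each scale $w\in\{1,\Gamma,\dots,\Gamma^{M-1}\}$. An output at scale $w$ accepts a set of diameter at most $\Gamma w$.

For **query release**, attach to each output $V$ the fraction of records it accepts. Add Laplace noise of scale $1/(n\varepsilon_0)$ and clip to $[0,1]$. Let $F_w(z)$ be the largest such value among outputs at scale $w$ that accept $z$, or $0$ if there are none. Release $F=\frac1M\sum_wF_w$.

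For **regression**, make the draws on the first half of the sample. Let $\mathcal G$ consist of the averages $\frac1M\sum_wV_w$, where each $V_w$ is zero or an output at scale $w$. Select $F\in\mathcal G$ by the $\varepsilon$-DP exponential mechanism, using the empirical loss on the second half.

## 6 Conclusion and Future Work

Limiting an attacker's queries or running time can reduce the cost of privacy from polynomial to polylogarithmic on standard tasks. In general, therefore, better attacks cannot close the gap between optimal and implementable membership inference.

Our queries are real-valued, exponentially many, and answered by a program, and our metric comes from an expander. We do not obtain a separation for Boolean counting queries or for the Hamming cube problem of [5]. The construction is far from practical, and it says nothing about whether SGD enjoys similar protection.

## A Proof of Theorem 5.1 for API Attackers

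If $m\le w<2\Delta$, every test is vacuous. Together with the cutoff, this gives the first claim.

For privacy, let $U=B(c,r)\cup B(c',r)$. Define $V^U_c$ and $V^U_{c'}$ by replacing the cutoff with "reject if $z\notin U$". Since $r+w\le R$, all paths involved lie in a tree. We show

$$V_c\approx V_c^U\preceq_{1/\lambda}V_{c'}^U\approx V_{c'}.\tag{4}$$

**Step 1: Moving the centre.** Call the path from $c$ to $c'$ the *segment*, and let $\mathbf h$ be the heights of its vertices at all levels. Suppose they are all in the band. Then test $j$ at $z$ concerns only vertices on the path from the segment to $z$ that are at distance at least $2j\Delta$ from $z$. Their heights are determined by $\mathbf h$ and the labels of edges pointing away from the segment.

This description is the same for both centres. Call the resulting function $\Psi(\mathbf h)$. The outward labels are independent of $\mathbf h$, so it remains to compare the two laws of $\mathbf h$.

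Fix a level, with heights $h_0,\dots,h_v$ along the segment, where $v\le w$, and increments $a_i=h_i-h_{i-1}$. The binomial law satisfies $\Pr[a]/\Pr[-a]=(A-a)/(A+a)$. So the likelihood ratio of centre $c$ to centre $c'$ is

$$\frac{\nu(h_0)}{\nu(h_v)}\prod_{i=1}^v\frac{A-a_i}{A+a_i}.$$

Under centre $c$, Hoeffding's inequality and the tail of $\nu$ show that, with probability $1-\mathrm{negl}$,

$$|h_0|\le W/2,\qquad |a_i|\le2\sqrt{A\lambda},\qquad |h_i-h_0|\le \tfrac w2+\sqrt{wA\lambda}\le2A\lambda^{-3}\quad\text{for all }i.$$

On this event all heights are in the band. Using $\ln\frac{1-x}{1+x}\le-2x+|x|^3$ for small $|x|$, the logarithm of the ratio is at most

$$2\lambda^{-3}+4\lambda^{-3}+8w(\lambda/A)^{3/2}\le7\lambda^{-3}.$$

The sum over $J=\lambda$ levels is at most $1/\lambda$. This proves the middle relation in (4).

**Step 2: Hiding a line in the labels.** Let $T=2^J-1$ and fix any strings $\sigma_0,\dots,\sigma_{T+1}\in\{0,1\}^s$. For $0\le i\le T$, define

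$$L(i,\sigma)=\begin{cases}\sigma_{i+1}&\text{if }\sigma=\sigma_i,\\ \bot&\text{otherwise.}\end{cases}$$

Give the edges pointing away from $c$ auxiliary labels $C_j(e)\in\{0,1\}^{2A-1}$. On a path from $c$, *window $j$* consists of steps $(J-j)\Delta+1,\dots,(J-j+1)\Delta$. Thus window $J$ comes first.

Split each window into $s$ cells of $\ell$ steps. A complete window $j$ spells a *guess* $\hat\sigma_j\in\{0,1\}^s$. Its $b$-th bit is $1$ exactly when the sum of $a(C_j(e))$ over cell $b$ is less than $-2W$.

Put $p_J=0$. For $j=J,\dots,1$, let the target be $\tau_j=p_j+2^{j-1}$, and call guess $j$ *correct* if $\hat\sigma_j=\sigma_{\tau_j}$. Set $p_{j-1}=\tau_j$ if it is correct, and $p_{j-1}=p_j$ otherwise.

Now define the true labels. If $e$ lies in cell $b$ of window $j$ and the $b$-th bit of $\sigma_{\tau_j}$ is $1$, let $Y_j(e)$ be the complement of $C_j(e)$. In all other cases let $Y_j(e)=C_j(e)$.

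Whether a label is complemented depends only on the strings $\sigma_i$ and on earlier edges of the path. By induction on depth, independent uniform labels $C$ therefore give independent uniform labels $Y$. Moreover,

$$\text{if $h_j$ stays in the band through the end of window $j$, then guess $j$ is correct.}\tag{5}$$

To see this, note that the true increments over each cell sum to a value in $[-2W,2W]$. If the hidden bit is $0$, the auxiliary sum is the same. If it is $1$, then by (2) the auxiliary sum is at most $2W-\ell<-2W$.

**Step 3: Evaluating the sketch from the line.** We claim that $V_c^U(z)$ can be computed exactly from $c$, the starting heights, $C$, $\sigma_0$ and $O(J)$ calls to $L$. After checking $z\in U$, perform tests $j=1,\dots,J$ in order, and stop at the first failure.

If $m\le(J+j)\Delta$, test $j$ reads only steps before window $j$, where $Y_j=C_j$.

If $m>(J+j)\Delta$, all windows are complete. Calls to $L$ determine all targets and which guesses are correct. For each $i<j$ we have $m-2i\Delta\ge(J-i+1)\Delta$, so test $i$ has covered window $i$. It passed, so guess $i$ is correct by (5). There are now two cases.

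- If guess $j$ is correct, then $\sigma_{\tau_j}=\hat\sigma_j$.
- Otherwise $p_0=p_j+\sum_{i<j}2^{i-1}=\tau_j-1$. The string $\sigma_{p_0}$ is known, being either $\sigma_0$ or the last correct guess on the path. One call to $L$ returns $\sigma_{\tau_j}$.

Either way we recover the true labels of level $j$ and can perform test $j$. This proves the claim.

Finally, suppose a point with $m\ge r$ is accepted. Then every test covers its window, so every guess is correct and $\tau_1=T$. In particular,

$$m\ge r\text{ and }V_c^U(z)=1\quad\Longrightarrow\quad L(T,\hat\sigma_1)\ne\bot.\tag{6}$$

**Step 4: The cutoff is invisible.** Choose the $\sigma_i$ independently and uniformly, and answer the attacker's queries as in Step 3. This takes $q=2^{\lambda/2}\mathrm{poly}(\lambda)<T$ calls to $L$.

By (6), any query on which $V_c$ and $V_c^U$ differ causes a successful call at index $T$. Since $q<T$, some successful call at an index $i\ge1$ must then precede every successful call at $i-1$. Such a call guesses an unrevealed uniform string. The probability that this ever happens is at most $q/(2^s-q)$, which is negligible.

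Hence $V_c\approx V_c^U$. The same holds for $c'$, which proves (4). ∎

## B Proof of Theorem 5.1 for Efficient Attackers

Assumption 3.1 gives subexponentially secure puncturable pseudorandom functions (PRFs) by the standard tree construction; see [21]. A key punctured at a fixed polynomial-size set evaluates the PRF everywhere else, while the values on that set remain pseudorandom.

A primitive has *strength $p$* if circuits of size $2^p$ have advantage at most $2^{-p}$. Every polynomial strength is available. Circuits compared under obfuscation are padded to a common size.

The first lemma follows ideas of [22, 23], and the second adapts [15]. We include both proofs.

**Lemma B.1 (Hiding a random point).** Let $\lambda\le p\le\mathrm{poly}(\lambda)$, let $\mathcal O$ have strength $p$, and let $\sigma$ be uniform in $\{0,1\}^p$. Efficient attackers distinguish $\mathcal O(\mathbf 1_\sigma)$ from $\mathcal O(0)$ with advantage at most $2^{-p^{\gamma/2}}$.

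*Proof.* Suppose an attacker has larger advantage $\vartheta$. We invert the one-way function on $p$-bit inputs.

Given an image, Valiant–Vazirani isolation [24] produces a circuit $P$ that accepts only preimages, and accepts exactly one, $\omega$, with probability $\Omega(1/p)$. Suppose this happens. Draw a uniform $\xi$, and let $P_i(x)=P(x\oplus\xi)\wedge(x\oplus\xi)_i$. This circuit computes $\mathbf 1_{\omega\oplus\xi}$ if $\omega_i=1$, and $0$ otherwise.

With probability at least $\vartheta/2$ over $\xi$, the attacker's acceptance probabilities on $\mathcal O(\mathbf 1_{\omega\oplus\xi})$ and $\mathcal O(0)$ differ by at least $\vartheta/2$. Its acceptance probability on $\mathcal O(P_i)$ is within $2^{-p}$ of the appropriate one. So $\mathrm{poly}(p)/\vartheta^2$ trials recover every $\omega_i$.

This inverts with probability $\Omega(\vartheta/p)$, contradicting Assumption 3.1. ∎

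Fix $s=\lceil(2\lambda)^{2/\gamma}\rceil$, so that the advantage for $p=s$ is at most $2^{-2\lambda}$. Let $\sigma_i=\mathrm{PRF}_{K'}(i)$, and use strength $s$ for this PRF and for obfuscating $L$.

**Lemma B.2 (Cutting the line).** There is a distribution over circuits $L^*$, all satisfying $L^*(T,\cdot)\equiv\bot$, such that $(\sigma_0,\mathcal O(L))\approx(\sigma_0,\mathcal O(L^*))$.

*Proof.* Let $L_{a,b}$ return $\bot$ at indices $a\le i<b$ and agree with $L$ elsewhere. Choose $a$ uniformly from $\{0,\dots,T\}$.

Add to $L$ the instruction "return $\bot$ if $P(i)=1$". With $P=\mathcal O(0)$ it computes $L$, and with $P=\mathcal O(\mathbf 1_a)$ it computes $L_{a,a+1}$. By Lemma B.1 with $p=\lambda$, the change is undetectable.

Next fix $a<b\le T$. In $L_{a,b}$, the string $\sigma_b$ is never returned. It is used only in the comparison at index $b$. Make the following changes:

1. Puncture $K'$ at $b$, and implement this comparison by $\mathcal O(\mathbf 1_{\sigma_b})$.
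2. Replace $\sigma_b$ by a uniform string.
3. Replace the comparison by $\mathcal O(0)$, using Lemma B.1.
4. Restore the key and pass to the equivalent circuit $L_{a,b+1}$.

Each change costs advantage at most $2^{-2\lambda}$. After at most $2^\lambda$ rounds we reach $L^*=L_{a,T+1}$. ∎

We now prove (4) for the obfuscated circuits. The labels of an edge $e$, at all levels together, are $Y(e)=\mathrm{PRF}_K(e)$. This PRF and the outer obfuscator have strength $2R+\lambda$.

**Step 1: Moving the centre.** Puncture $K$ at the edges of the segment, and replace their labels by hardwired uniform strings. Except with negligible probability, the circuit is now equivalent to $\Psi(\mathbf h)$ implemented with the full key $K$. Here $\mathbf h$ is independent of $K$ and has the law from Step 1 of Appendix A. The same holds for $c'$. The likelihood ratio bound from that step gives the middle relation in (4).

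**Step 2: Planting the line.** We pass from $Y(e)=\mathrm{PRF}_K(e)$ to $C(e)=\mathrm{PRF}_K(e)$ one edge at a time, in lexicographic order, as in [25]. Every intermediate circuit computes both $Y$ and $C$ along the path, using $K'$ and the rule of Appendix A.

At the edge $e$ being changed, the mask $\xi=Y(e)\oplus C(e)$ depends only on $K'$ and on PRF values at earlier edges of its path. Puncture $K$ at $e$ and replace the PRF value by a uniform string $u$. The two consecutive circuits then hardwire $(Y(e),C(e))=(u,u\oplus\xi)$ and $(u\oplus\xi,u)$, respectively. These pairs have the same distribution.

There are at most $2\cdot3^R$ edges, so the total advantage is $O(3^R2^{-2R-\lambda})$, which is negligible.

**Step 3: Removing distant points.** Replace the circuit by the evaluator from Step 3 of Appendix A. It contains $\sigma_0$ and $\mathcal O(L)$ but makes no other use of $K'$. Instruct it to reject if a call that should supply a string returns $\bot$. Also instruct it to reject whenever $m\ge r$ and $L(T,\hat\sigma_1)=\bot$. By (6), the function is unchanged.

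Now replace $\mathcal O(L)$ by $\mathcal O(L^*)$, using Lemma B.2. The resulting circuit rejects every point with $m\ge r$, so replacing $U$ by $B(c,r)$ does not change its function. Undoing Steps 3 and 2 yields $V_c$.

Thus $V_c^U\approx V_c$, and likewise for $c'$. ∎

## C Proof of Theorem 4.1

Take $n_0=20k/\beta=O(\log^4\lambda)$, increasing the constant if needed in Step 4. The argument is the same for both classes of attackers.

**Step 1: One draw is $3\varepsilon_0$-private.** Let $S,S'$ differ at index $i^*$, and fix an attacker. Let $\pi_i$ be its acceptance probability on $\mathrm{Sk}_{4w}(x_i)$, and $\pi_0$ its acceptance probability on the zero function. Write $\varphi_i=\varphi(\theta_i)$, with average $\bar\varphi$, and use primes for $S'$. On $S$ the attacker accepts with probability

$$\frac1n\sum_i\varphi_i\pi_i+(1-\bar\varphi)\pi_0.\tag{7}$$

For $i\ne i^*$, both $\theta_i$ and $\theta_i'$ exceed the core number after deleting $i^*$ by either $0$ or $1$. Hence $\varphi_i\le e^{\varepsilon_0}\varphi_i'+\mathrm{negl}$, and symmetrically.

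If $\varphi_{i^*}>0$, then $i^*$ has more than $k$ neighbours $i$ with $\theta_i\ge\theta_{i^*}$. For each of them, (3) gives $\pi_{i^*}\le e\,\pi_i+\mathrm{negl}$. Averaging over these neighbours,

$$\varphi_{i^*}\pi_{i^*}\le\frac ek\sum_{i\ne i^*}\varphi_i\pi_i+\mathrm{negl}.$$

Since $k\ge3/\varepsilon_0$, the first term of (7) is at most $e^{2\varepsilon_0}$ times its counterpart for $S'$, up to a negligible term.

For the second term, $|\bar\varphi-\bar\varphi'|\le\varepsilon_0+1/n+\mathrm{negl}$ and $1-\bar\varphi'\ge\frac12$. So the ratio is at most $e^{3\varepsilon_0}$.

**Step 2: The draws cover all heavy balls.** Let $P$ be the empirical distribution for query release, or the population law of $x$ for regression. At scale $w$, call $B(z,w)$ *heavy* if its $P$-mass is at least $\beta$. We claim that with probability $1-\mathrm{negl}$, every heavy ball at every scale has an output $V$ with

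$$B(z,w)\subseteq V^{-1}(1)\subseteq B(z,\Gamma w).\tag{8}$$

Fix a maximal family of disjoint heavy balls. It has at most $1/\beta$ members. Each contains at least a $\beta/2$ fraction of the records used, by a Chernoff bound in the regression case. These records form a clique of size greater than $2k$.

Each draw therefore sketches one of them with probability at least $\beta/4$. After $N$ draws, every member of the family has been hit except with negligible probability.

Any heavy $B(z,w)$ meets a member of the family, so some sketched record is within distance $3w$ of $z$. This gives the first inclusion in (8). The diameter bound gives the second.

We also need the following consequence of $R=\Gamma^M$. For all $x$ and $z$,

$$q_z(x)-\frac1M\le\frac1M\sum_w\mathbf 1[\rho(x,z)\le w]\le\frac1M\sum_w\mathbf 1[\rho(x,z)\le\Gamma w]\le q_z(x)+\frac1M.\tag{9}$$

**Step 3: Query release.** To pass from $S$ to $S'$, first change the $MN$ noisy counts with the sketches fixed. This costs $MN\varepsilon_0$. Then change the draws, treating the counts on $S'$ as post-processing. This costs $3MN\varepsilon_0$, for a total of $\varepsilon$.

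With probability $1-\mathrm{negl}$, all noise terms are at most $\beta$ in absolute value. By (8) and the diameter bound, for all $z$,

$$P(B(z,w))-\beta\le F_w(z)\le P(B(z,\Gamma w))+\beta.$$

For a ball that is not heavy, the lower bound is trivial. By (9), the error is at most $1/M+\beta\le\alpha$.

**Step 4: Regression.** A change in the first half of the sample is covered by Step 1 and post-processing. A change in the second half is covered by the exponential mechanism.

Given $z$, choose $V_w$ as in (8) at heavy scales, and $V_w=0$ at the others. By (9), the resulting $g\in\mathcal G$ satisfies $\mathbb E_P|g-q_z|\le1/M+\beta\le\alpha/2$.

We have $|\mathcal G|\le(N+1)^M=\mathrm{polylog}(\lambda)$. By Hoeffding's inequality and the accuracy of the exponential mechanism, $F$ has loss within $\alpha/2$ of the best in $\mathcal G$, except with negligible probability.

In case (b), all steps run in polynomial time. ∎

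## D Proof of Theorem 4.2

**Step 1: A random data distribution.** Put $\zeta=1/(20n)$ and $\Lambda=2\ln\frac{1-\zeta}{\zeta}\le2\ln(20n)$. Independently for each coordinate $j\in[\lambda]$, draw $u_j$ uniformly from $G$ and $v_j\sim Q(u_j,\cdot)$. With probability $\frac13$ each, let $p_j$ be $0$, be $1$, or have density $1/(\Lambda p(1-p))$ on $[\zeta,1-\zeta]$.

A *positive* point uses independent bits $B_j\sim\mathrm{Bernoulli}(p_j)$. Its $j$-th coordinate is $v_j$ if $B_j=1$, and $u_j$ otherwise. A *negative* point is a positive point with one uniformly chosen coordinate replaced by a uniform vertex.

For query release, the records are positive points. For regression, they are positive points labelled $1$ or negative points labelled $0$, with equal probability. Write $B_{ij}$ for the bits of record $i$.

Positive points are within distance $w_0$ of each other and of $u=(u_j)_j$. So the kernel between them is $1-o(1)$. A negative point is at distance at least $R$ from all of these, except with probability $o(1)$.

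In both tasks, therefore, the expected difference between $F$ and the label of a fresh, equally likely positive or negative point is at most $2\cdot10^{-4}+o(1)$. Let $H=\mathbf 1[F>\frac12]$, with error rates $e_+$ and $e_-$ on the two kinds of points. Markov's inequality gives

$$\mathbb E[e_++e_-]\le2\cdot10^{-3}.\tag{10}$$

**Step 2: Extracting one sign per coordinate.** Let $U_j$ be the set of vertices $z$ such that $H$ accepts, with probability at least $\frac12$, a positive point whose $j$-th coordinate is replaced by $z$. This set depends only on $F$ and the parameters of the *other* coordinates.

If $U_j$ has density greater than $0.04$ in $G$, put $b_j=0$.

Otherwise, the eigenvalue bound shows that every nonempty $U'\subseteq U_j$ satisfies

$$\frac1{|U'|}\sum_{z\in U'}Q(z,U')\le0.04+0.01.$$

We can therefore delete the vertices of $U_j$ one at a time, always choosing one that steps into the remaining set with probability at most $0.05$. Rank vertices by their deletion time, and give rank $0$ to those outside $U_j$. Put

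$$b_j=\mathrm{sign}\big(\mathrm{rank}(v_j)-\mathrm{rank}(u_j)\big).$$

Call $j$ *marked* if $p_j\in\{0,1\}$. Call a marked coordinate *good* if $U_j$ has density at most $0.04$ and contains the endpoint that positive points use.

Suppose $p_j=1$. Given $v_j$ and $U_j$, the unused endpoint $u_j$ still has law $Q(v_j,\cdot)$, because $Q$ is symmetric. So, conditionally on $j$ being good, $b_j=1$ with probability at least $0.95$, and its mean is at least $0.9$. For $p_j=0$ the conditional mean is likewise at most $-0.9$.

A marked coordinate can miss its used endpoint only if $e_+>\frac12$. Also $e_-\ge\frac1{2\lambda}\sum_j|U_j|/|G|$, so at most $50\lambda e_-$ sets are too dense. By (10), the expected number of marked coordinates that are not good is at most $\lambda\,\mathbb E[2e_++50e_-]\le0.1\lambda$.

With $g_j(p)=\mathbb E[b_j\mid p_j=p]$, we conclude that

$$\frac13\sum_j\big(g_j(1)-g_j(0)\big)\ge0.9\cdot\frac{2\lambda}3-1.9\cdot0.1\lambda=0.41\lambda.\tag{11}$$

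**Step 3: The signs correlate with the records.** The sign $b_j$ depends on $p_j$ only through $B_{1j},\dots,B_{nj}$. Hence $g_j$ is a polynomial, and differentiation gives

$$p(1-p)\,g_j'(p)=\mathbb E\Big[b_j\sum_i(B_{ij}-p)\;\Big|\;p_j=p\Big].$$

Moving $p$ by $\zeta$ changes $g_j$ by at most $2n\zeta=0.1$.

Define $Z_i=\sum_jb_j(B_{ij}-p_j)$. Marked coordinates contribute zero to it. Integrating over the continuous part of the prior and using (11),

$$\mathbb E\sum_iZ_i=\frac1{3\Lambda}\sum_j\big(g_j(1-\zeta)-g_j(\zeta)\big)\ge\frac{(0.41-0.2/3)\lambda}{\Lambda}\ge\frac{\lambda}{3\Lambda}.$$

Let $\theta=\lambda/(6n\Lambda)$, which is at least $4$ for large $\lambda$. A uniformly chosen record has $\mathbb EZ_i\ge2\theta$ and $Z_i\le\lambda$, so

$$\Pr[Z_i>\theta]\ge\frac\theta\lambda=\frac1{6n\Lambda}.$$

Fix parameters $(u_j,v_j,p_j)_j$ for which this inequality holds conditionally. They define the data distribution.

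**Step 4: The attack.** On target $x$, answer "member" if

$$\sum_jb_j\big(\mathbf 1[x_j=v_j]-p_j\big)>\theta-1.$$

This score is within $1$ of the score computed from the target's bits. Indeed, at most one coordinate was replaced, and $b_j=0$ whenever $u_j=v_j$. Step 3 therefore gives $\mathrm{TPR}\ge1/(6n\Lambda)$.

The bits of a fresh target are independent of the signs. Hoeffding's inequality gives

$$\mathrm{FPR}\le e^{-2(\theta-2)^2/\lambda}\le e^{-\theta^2/(2\lambda)}=\exp\Big(-\frac\lambda{72n^2\Lambda^2}\Big).$$

Substituting $\Lambda\le2\ln(20n)$ completes the proof. ∎
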